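# An $\tilde O(\sqrt{kd}\,L)$-Iteration Combined Phase I-Phase II Algorithm for Block-Structured Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that deleting $k$ given rows and columns splits the constraint matrix of a linear program into independent blocks of rank at most $d$. We describe a combined Phase I-Phase II interior-point algorithm that, for integer data, terminates in $\tilde O(\sqrt{kd}\,L)$ iterations, however many blocks there are. It returns an exact optimal pair or a certificate of primal or dual infeasibility. It needs no initial solution, objective bound or big $\mathcal M$. For nested block structures of fixed depth, $kd$ is replaced by a product of widths. The result improves polynomially on the $O(\sqrt nL)$ bound of Ye and the $\tilde O(\sqrt{\mathrm{rank}}\,L)$ bound of Lee and Sidford when this product is polynomially smaller than both the rank and the nullity. For unstructured matrices it matches the latter bound up to logarithmic factors.

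**Key words:** Linear programming, Phase I and Phase II, block structure, leverage scores, potential function.

**Abbreviated title:** A combined Phase I-Phase II algorithm for block-structured LP

## 1. Introduction

An interior-point algorithm for linear programming (LP) must cope with problems for which no interior feasible point is available. Combined Phase I-Phase II methods do so by working toward feasibility and optimality together. They originate with de Ghellinck and Vial [9], Anstreicher [2] and Todd [18]. Ye [21] gave a version with an $O(\sqrt nL)$ iteration bound, where $n$ is the number of variables and $L$ is the input length. His theorem assumes a suitable initial point and known objective bounds. The homogeneous self-dual method of Ye, Todd and Mizuno [22] attains the same bound without these assumptions.

The factor $\sqrt n$ has since been reduced. Building on Vaidya's use of leverage scores [19], Lee and Sidford [12] obtained $\tilde O(\sqrt r L)$ iterations, each solving $\tilde O(1)$ linear systems. Here $r$ is the smaller of the rank and the nullity of the constraint matrix, and $\tilde O$ hides factors polylogarithmic in $n$ and $L$. Simple upper bounds on variables do not count toward $r$. Van den Brand et al. [4] gave a primal-dual version.

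Other advances concern different measures. Vavasis and Ye [20] removed the dependence on the right-hand side and the objective, at the price of a higher power of $n$. The strongly polynomial algorithms of 2026, due to OpenAI and improved by Li, Tang and Fang [13], remove $L$ altogether, with much larger exponents. The method of [23] takes $O(\log(n/\delta))$ iterations for accuracy $\delta$, but each iteration solves a nonlinear equation.

Many large problems consist of numerous blocks tied together by a few rows or columns. Their rank and nullity both grow with the number of blocks. Interior-point methods have exploited such structure to make iterations cheaper, as in Birge and Qi [3] and Dong, Lee and Ye [10], but the number of iterations remains polynomial in the number of blocks. Decomposition methods avoid this growth and depend more heavily on the number $k$ of links. A cutting-plane method [19] uses $\tilde O(kL)$ rounds, each of which optimizes over every block. The parallel algorithm of Cslovjecsek et al. [7] is exponential in $k$.

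This raises a question. Can the iteration count be made nearly independent of the number of blocks, while keeping a square-root dependence on $k$ and on the rank $d$ of a block? We show that it can. After $\tilde O(\sqrt{kd}\,L)$ iterations our algorithm stops by

1. producing a certificate that the LP problem is infeasible,
2. producing an exact primal-dual optimal pair,

or

3. producing a certificate that the dual is infeasible, so that the LP problem is unbounded if it is feasible.

To our knowledge this bound is new even for $d=1$. For example, take $\sqrt n$ general constraints and $n/10$ constraints with disjoint supports. The method of [12] uses $\tilde O(n^{1/2}L)$ iterations and a cutting-plane method uses $\tilde O(n^{1/2}L)$ rounds. Ours uses $\tilde O(n^{1/4}L)$ iterations.

The closest earlier work is [12] and [4]. From them we take weighted paths defined by leverage scores, mixed norms, and steepest descent on a soft-maximum potential; see also [5]. Weights attached to whole blocks have been used for sparsification [14]. The new ingredients here are weights built from *differences* of projections along the block hierarchy, a norm with one term for each block, and the stability estimate of Lemma 3.2 that connects them.

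## 2. The Combined Linear Program and Its Decomposition

Consider the pair

$$\text{(LP)}\quad \min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,$$

$$\text{(LD)}\quad \max\ b^Ty\ \text{ subject to }\ A^Ty+s=c,\ s\ge0,$$

where $A\in R^{m\times n}$ and $n\ge2$. For integer data, let $L$ be a known number such that $2^L$ bounds $m+n$ and the absolute value of every minor of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. A constant multiple of the input length will do.

We count exact real operations, including square roots, $\exp$ and $\ln$. The vector of ones is $e$. Products, quotients and functions of vectors are taken componentwise. For an index set $I$ we write $w(I)=\sum_{i\in I}w_i$, and $R^I$ is the space of vectors supported on $I$.

For two subspaces, let

$$\mathrm{dist}(U,V)=\dim U+\dim V-2\dim(U\cap V).$$

This is a metric. It adds over direct sums on disjoint coordinates, and it is unchanged when both subspaces are replaced by their orthogonal complements.

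A *decomposition of depth* $T\ge1$ of a subspace $W_0\subseteq R^n$ consists of

- partitions $\mathcal P_0,\dots,\mathcal P_T$ of the coordinates, each refining the previous one, where $\mathcal P_0$ has one part and $\mathcal P_T$ consists of singletons;
- subspaces $W_1,\dots,W_T$ with $W_\ell=\bigoplus_{I\in\mathcal P_\ell}(W_\ell\cap R^I)$.

The parts of $\mathcal P_\ell$ are the *blocks of level* $\ell$. Blocks of different levels are regarded as distinct, so they form a tree. We write $I\succ J$ if $I$ is a proper ancestor of $J$. A block $I$ of level $\ell-1<T$ has *width*

$$k_I=\max\{1,\ \mathrm{dist}(W_{\ell-1}\cap R^I,\ W_\ell\cap R^I)\}.$$

Let $K$ be the largest product of the widths along a path from the root to a leaf. Let $\bar k$ be the sum, over the levels, of the largest width in the level.

Our only assumption is

**(A)** A decomposition of $\ker A$ is given.

Every matrix has one with $T=1$ and $K=\max\{1,r\}$: take $W_1=R^n$ or $W_1=\{0\}$.

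The structure in the abstract gives $T=2$ and $K\le kd$, for $k,d\ge1$. Let $\mathcal P_1$ consist of the column sets of the diagonal blocks, with the linking columns as singletons. Let $W_1$ be the direct sum of the kernels of the diagonal blocks, with the linking variables set to zero. Setting linking variables to zero and then dropping linking rows moves $\ker A$ a distance of at most $k$. Finally take $W_2=R^I$ on each diagonal block $I$, and zero on the linking variables. If a block has nullity at most $d$ instead of rank at most $d$, take $W_2=\{0\}$ there.

We now combine the two phases, using the homogeneous system of [22] and the normalization of Karmarkar [11]. Let $N=2n+3$ and $z=(x,s,\tau,\kappa,\theta)\in R^N$. Let $S$ be the subspace of all $z$ with $\theta=0$ for which some $y$ satisfies

$$Ax=b\tau,\qquad A^Ty+s=c\tau,\qquad b^Ty-c^Tx=\kappa. \tag{2.1}$$

A nonnegative $z\in S$ with $\tau>0$ gives an optimal pair after division by $\tau$. If $\tau=0$ and $\kappa>0$, then $b^Ty>0$ or $c^Tx<0$, which certifies that (LP) or (LD), respectively, is infeasible. By duality and Farkas' lemma, a nonnegative $z\in S$ with $\tau+\kappa>0$ always exists.

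Put $W=(S+Re)\cap e^\perp$ and consider

$$\text{(CP)}\quad \min\ \theta\ \text{ subject to }\ z\in e+W,\ z\ge0.$$

The point $e$ is feasible, every feasible point has $e^Tz=N$, and the optimal value is zero. For each feasible $z$ we have $z-\theta e\in S$, so for some $y$

$$Ax-b\tau=\theta(Ae-b),\qquad A^Ty+s-c\tau=\theta(e-c),\qquad c^Tx-b^Ty+\kappa=\theta(c^Te+1). \tag{2.2}$$

Thus $\theta$ controls both infeasibilities and the objective gap.

**Lemma 2.1.** A decomposition of $\ker A$ yields a decomposition of $W$ of the same depth, with $K$ and $\bar k$ increased by a factor of at most $7$.

**Proof.** At each level $\ell\ge1$ use the subspace $W_\ell\times W_\ell^\perp\times\{0\}^3$. Its blocks are two copies of $\mathcal P_\ell$ and three singletons. Only the root width needs checking.

Let $V=\ker A\times\operatorname{im}A^T\times\{0\}^3$, and let $V'$ be obtained from $V$ by freeing $\kappa$. Every inclusion in

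$$V\subseteq V'\supseteq S\cap\{\tau=0\}\subseteq S\subseteq S+Re\supseteq W$$

has codimension at most one. Hence a root width $k$ becomes at most $2k+5$. $\square$

The dual slack vectors of (CP) lie in $e_N+W^\perp$, where $e_N$ is the unit vector for $\theta$. In its main stage, the algorithm of the next section generates positive vectors $z\in e+W$ and $\pi\in e_N+W^\perp$, and a number $\mu$ tending to zero, such that

$$z_i\pi_i\ge0.9\mu\ \text{ for all } i,\qquad z^T\pi\le2.7N\mu. \tag{2.3}$$

If $z^*$ is optimal for (CP), then $\theta+\pi^Tz^*=\pi^Tz$. Consequently

$$\theta\le3N\mu\qquad\text{and}\qquad z\ge z^*/(3N). \tag{2.4}$$

In particular, if $(x^*,s^*)$ is an optimal pair for (LP) and (LD), then

$$\tau\ge\frac1{3(1+e^Tx^*+e^Ts^*)}.$$

So the errors of $(x,y,s)/\tau$ go to zero with $\theta$.

An exact answer is obtained by one projection, as in Mehrotra and Ye [15]. The proof is a standard proximity argument; compare [8].

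**Lemma 2.2.** Let the data be integral and $\chi=2^{6L}$. Suppose that (2.4) holds and $\theta\le(100N^3\chi^2)^{-1}$. Put $\xi=z-\theta e$ and $B=\{i:\xi_i\ge(4N\chi)^{-1}\}$. Then the orthogonal projection of $\xi$ onto $S\cap R^B$ is nonnegative and has $\tau+\kappa>0$.

**Proof.** A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [16].

We first show that two nonzero entries of an elementary vector of $S$ differ in magnitude by a factor of at most $\chi$. The matrix of (2.1) consists, up to signs, of unit columns and

$$\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.$$

Expansion along the last row and column bounds its minors by $(m+n)^22^{4L}\le\chi$. Lift an elementary vector of $S$ to a solution of (2.1), and decompose that solution into elementary solutions. One of them projects to a nonzero multiple of the original vector. Cramer's rule now gives the claim.

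Let $B^*$ be the union of the supports of the nonnegative vectors in $S$. It contains the index of $\tau$ or of $\kappa$. Each $i\in B^*$ lies in the support of a nonnegative elementary vector $z^*$ with $e^Tz^*=N$. Then $z_i^*\ge1/\chi$, and (2.4) gives

$$\xi_i\ge(3N\chi)^{-1}-\theta\ge(4N\chi)^{-1}.$$

Next decompose $\xi$ into elementary vectors, and let $\xi^\circ\in S\cap R^{B^*}$ be the sum of the nonnegative terms. Every other term has a negative entry. The negative entries of $\xi$ have total magnitude at most $N\theta$. Hence

$$\|\xi-\xi^\circ\|_\infty\le\chi N\theta\le(100N^2\chi)^{-1}.$$

It follows that $B=B^*$. The projection is within Euclidean distance $\|\xi-\xi^\circ\|_2<(4N\chi)^{-1}$ of $\xi$, so it is positive on $B$. $\square$

It remains to maintain (2.3) while decreasing $\mu$ quickly.

## 3. The Weighted Combined Phase I-Phase II Method

In this section, blocks, widths and the subspaces $W_0=W,W_1,\dots,W_T$ refer to the decomposition of Lemma 2.1. The parameters are

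$$\Lambda=\ln(16N),\quad \varepsilon=\frac1{1000\Lambda},\quad \alpha=100\varepsilon,\quad \beta=\frac{\varepsilon^2}{T^2},\quad M=1+\frac T{\varepsilon^2},\quad \lambda=\frac\Lambda\varepsilon,\quad \rho=\frac{2\varepsilon}\lambda.$$

Set $C_J=1$ for blocks of level $T$. For any other block $I$, set $C_I=M\sqrt{k_I}\max_JC_J$, with the maximum over the children of $I$. The value $C_*$ at the root satisfies $C_*\le M^T\sqrt{7K}$. The step parameter is

$$\eta=\alpha\varepsilon\rho/C_*.$$

For a positive vector $w$, define

$$|g|_I=\Big(\sum_{i\in I}w_ig_i^2\Big/w(I)\Big)^{1/2},\qquad \|g\|_w=\max_I\,C_I|g|_I.$$

This norm is monotone in the magnitudes of the entries, and

$$\|g\|_\infty\le\|g\|_w\le C_*\|g\|_\infty,\qquad \|g\|_w\le\exp(\|\ln w-\ln w'\|_\infty)\,\|g\|_{w'}. \tag{3.1}$$

If $I$ lies $j$ levels above $J$, then $C_I\ge M^j\sqrt{k_I}\,C_J$. Since $\sqrt\beta\,(M-1)=1/\varepsilon$, summing a geometric series gives

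$$C_J\sum_{I\succ J}\sqrt{k_I/\beta}\;|g|_I\le\varepsilon\|g\|_w. \tag{3.2}$$

We next define the weights. For $u\in R^N$, let $P_\ell$ and $Q_\ell$ be the orthogonal projections onto $\exp(u/2)W_\ell$ and $\exp(u/2)(W_{\ell-1}\cap W_\ell)$. For $1\le\ell\le T$, put

$$E_\ell=P_{\ell-1}-Q_\ell,\qquad F_\ell=P_\ell-Q_\ell,\qquad \sigma^\ell=\operatorname{diag}(E_\ell+F_\ell).$$

The matrices $E_\ell$ and $F_\ell$ are orthogonal projections, block diagonal with respect to $\mathcal P_{\ell-1}$. Moreover

$$P_{\ell-1}-P_\ell=E_\ell-F_\ell,\qquad \sigma^\ell(I)\le k_I\quad(I\in\mathcal P_{\ell-1}). \tag{3.3}$$

Starting from $\omega^0=e$, define

$$\omega_i^\ell=\omega_i^{\ell-1}+\gamma_I\sigma_i^\ell,\qquad \gamma_I=\frac{\beta\,\omega^{\ell-1}(I)}{k_I}\qquad(i\in I\in\mathcal P_{\ell-1}). \tag{3.4}$$

Let $\omega=\omega(u)$ be the last vector in this recursion. It is a smooth function of $u$.

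Each step of the recursion, from step $\ell$ on, increases the weight of a block $I\in\mathcal P_{\ell-1}$ by a factor of at most $1+\beta$. Since $(1+\beta)^T\le2$,

$$\omega(I)\le2\omega^{\ell-1}(I),\qquad \omega\ge e,\qquad e^T\omega\le2N. \tag{3.5}$$

An iterate consists of positive vectors $z$ and $\pi$, a number $\mu>0$, and a vector $\bar u$. We write

$$w=\frac{z\pi}\mu,\qquad u=\ln\frac\pi z,\qquad \hat u=(1-\alpha)u+\alpha\bar u,\qquad \varrho=\ln\omega(\hat u)-\ln w.$$

The vector $\bar u$ will be a moving average of past values of $u$. Evaluating the weights at $\hat u$ damps their response to a step by the factor $1-\alpha$.

The potential function is

$$\Phi=\sum_{i=1}^N\cosh(\lambda\varrho_i),$$

and we shall maintain $\Phi\le8N$. This implies $\|\varrho\|_\infty\le\varepsilon$, and then (3.5) gives the inequalities (2.3).

Each iteration consists of three procedures.

**Procedure 1: Weight Evaluation.** Compute a vector $\tilde\omega$ with $\|\ln\tilde\omega-\ln\omega(\hat u)\|_\infty\le\rho$, and set

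$$h=\sinh\big(\lambda(\ln\tilde\omega-\ln w)\big).$$

Two lemmas describe the weights. Below, $Y_J$ denotes the rows of a matrix $Y$ indexed by $J$.

**Lemma 3.1.** Let $I\succ J$, where $I$ has level $j-1$. For every matrix $Y$ with $N$ rows,

$$\|(E_jY)_J\|_F+\|(F_jY)_J\|_F\le2\sqrt{\frac{k_I\,\omega(J)}{\beta\,\omega(I)}}\;\|Y_I\|_F.$$

**Proof.** The rows of $E_j$ and $F_j$ indexed by $J$ are supported on $I$. Their squared norms sum to $\sigma^j(J)$. So the left side is at most $\sqrt{2\sigma^j(J)}\,\|Y_I\|_F$. By (3.4) and (3.5),

$$\sigma^j(J)\le\frac{\omega(J)}{\gamma_I}\le\frac{2k_I\,\omega(J)}{\beta\,\omega(I)}.\qquad\square$$

**Lemma 3.2.** At any $u$, the derivative $\dot\omega$ of $\omega$ in a direction $a$ satisfies

$$\|\dot\omega/\omega\|_\omega\le(1+7\varepsilon)\|a\|_\omega.$$

**Proof.** All block norms in this proof use the weights $\omega$. Let $D=\operatorname{diag}(a)$.

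The projection $P$ onto $\exp(u/2)V$, for a fixed subspace $V$, has derivative $\frac12(DP+PD)-PDP$. Let $Q$ be the corresponding projection for a subspace of $V$, and put $E=P-Q$. Subtracting the two derivatives gives

$$\dot E=\tfrac12(GDE+EDG),\qquad G=\mathrm{Id}-P-Q.$$

The eigenvalues of $G$ lie in $\{-1,0,1\}$. Since $E^2=E$, the entry $\dot E_{ii}$ is the inner product of the $i$th rows of $GDE$ and $E$.

Let $\Gamma_j$ be the diagonal matrix equal to $\gamma_I$ on each $I\in\mathcal P_{j-1}$. Differentiating (3.4) gives

$$\dot\omega^\ell=b^\ell+\sum_{j\le\ell}f^j,\qquad b^\ell=\sum_{j\le\ell}\Gamma_j\dot\sigma^j,\qquad f^j=\dot\Gamma_j\sigma^j. \tag{3.6}$$

We estimate the two kinds of terms separately.

*The terms $b^\ell$.* Let $X$ range over the matrices $\Gamma_j^{1/2}E_j$ and $\Gamma_j^{1/2}F_j$ with $j\le\ell$. Let $G_X$ be the associated matrix $G$; it commutes with $\Gamma_j$. Writing $X_i$ for a row, we have

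$$b_i^\ell=\sum_X\langle X_i,(G_XDX)_i\rangle,\qquad \sum_X\|X_i\|_2^2\le\omega_i.$$

By the Cauchy-Schwarz inequality, every block $J$ satisfies

$$\sum_{i\in J}\frac{(b_i^\ell)^2}{\omega_i}\le\sum_X\|(G_XDX)_J\|_F^2. \tag{3.7}$$

Let $J$ have level $t$, and let $X$ have index $j$. If $j>t$, then $G_X$ does not couple $J$ to its complement, so $\|(G_XDX)_J\|_F\le\|(DX)_J\|_F$.

If $j\le t$, note that $G_X$ is either $\mathrm{Id}-2P_j-E_j+2F_j$ or $\mathrm{Id}-2P_j+F_j$. By (3.3), it equals $\mathrm{Id}-2P_t$ plus a combination of $E_j,F_j,\dots,E_t,F_t$ with coefficients of magnitude at most $2$. The matrix $\mathrm{Id}-2P_t$ acts as an orthogonal transformation on $R^J$.

In both cases Lemma 3.1 gives

$$\|(G_XDX)_J\|_F\le\|(DX)_J\|_F+4\sum_{I\succ J}\sqrt{\frac{k_I\,\omega(J)}{\beta\,\omega(I)}}\;\|(DX)_I\|_F.$$

For every block $I$ we have $\sum_X\|(DX)_I\|_F^2\le\omega(I)|a|_I^2$. Apply Minkowski's inequality to the sum over $X$ in (3.7), and divide by $\sqrt{\omega(J)}$. The result is

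$$|b^\ell/\omega|_J\le|a|_J+4\sum_{I\succ J}\sqrt{k_I/\beta}\;|a|_I.$$

Hence (3.2) yields

$$\|b^\ell/\omega\|_\omega\le(1+4\varepsilon)\|a\|_\omega. \tag{3.8}$$

*The terms $f^j$.* Put $v=\dot\omega^{j-1}/\omega$ and let $I\in\mathcal P_{j-1}$. By Cauchy-Schwarz, $|\dot\omega^{j-1}(I)|\le\omega(I)|v|_I$. Using $\omega_i\ge\gamma_I\sigma_i^j$, (3.3) and (3.5), we obtain

$$\sum_{i\in I}\frac{(f_i^j)^2}{\omega_i}\le\frac{k_I\dot\gamma_I^2}{\gamma_I}=\beta\,\frac{\dot\omega^{j-1}(I)^2}{\omega^{j-1}(I)}\le2\beta\,\omega(I)|v|_I^2.$$

Summing over $I$ shows that $|f^j/\omega|_J\le\sqrt{2\beta}\,|v|_J$ for every block $J$ of level at most $j-1$.

If instead $I\succ J$, then

$$|f^j/\omega|_J\le|\dot\gamma_I|/\gamma_I\le2|v|_I\qquad\text{and}\qquad C_J\le C_I/M.$$

Both $\sqrt{2\beta}$ and $2/M$ are at most $2\varepsilon/T$. Therefore

$$\|f^j/\omega\|_\omega\le(2\varepsilon/T)\,\|\dot\omega^{j-1}/\omega\|_\omega. \tag{3.9}$$

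Finally, let $\varphi=\max_\ell\|\dot\omega^\ell/\omega\|_\omega$. Relations (3.6), (3.8) and (3.9) give $\varphi\le(1+4\varepsilon)\|a\|_\omega+2\varepsilon\varphi$. The lemma follows. $\square$

**Procedure 2: Direction Finding.** Let $g$ solve the auxiliary problem

$$\text{(AP)}\quad \max\ h^Tg\ \text{ subject to }\ \|g\|_w\le\rho.$$

Then find $p$ and $q$ from the Newton system

$$p+q=g,\qquad zp\in W,\qquad \pi q\in W^\perp. \tag{3.10}$$

System (3.10) requires one projection, because $\sqrt w\,p$ is the projection of $\sqrt w\,g$ onto $\exp(u/2)W$.

Problem (AP) is solved by sorting. Set $g_i=0$ where $h_i=0$. Elsewhere write $g_i=\nu_ih_i/w_i$, starting with $\nu_i=\infty$. Process the blocks from the leaves to the root. For a block $I$, find the largest $\nu_I\in(0,\infty]$ such that replacing each $\nu_i$, $i\in I$, by $\min\{\nu_i,\nu_I\}$ gives $C_I|g|_I\le\rho$. Make this replacement. The total work is $O(TN\ln N)$.

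To verify optimality, let $\hat\nu_I$ be the least cap among $I$ and its ancestors. Put

$$y_I=1/\hat\nu_I-1/\hat\nu_{I'}\ge0,$$

where $I'$ is the parent of $I$ and the second term is zero at the root. Then $h_i=w_ig_i\sum_{I\ni i}y_I$. If $y_I>0$, then the constraint for $I$ became tight when $I$ was processed, and no later cap changed $g$ on $I$. These are the optimality conditions of (AP).

**Lemma 3.3.** If $\|\varrho\|_\infty\le\varepsilon$ and $\|u-\hat u\|_\infty\le1$, then the solution of (3.10) satisfies

$$\|p-q\|_w\le(1+25\varepsilon)\|g\|_w.$$

**Proof.** Put $\tilde p=\sqrt w\,p$, $\tilde q=\sqrt w\,q$ and $v=u-\hat u$. Fix a block $J$ of level $\ell$. Let $\Pi$ be the projection in $R^J$ onto $\exp(u/2)(W_\ell\cap R^J)$. Then

$$(\tilde p-\tilde q)_J=(2\Pi-\mathrm{Id})(\tilde p+\tilde q)_J+2(\mathrm{Id}-\Pi)\tilde p_J-2\Pi\tilde q_J. \tag{3.11}$$

The first term has Euclidean norm $\sqrt{w(J)}\,|g|_J$.

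To estimate the other two, evaluate $P_j$, $E_j$, $F_j$ and $\omega$ at $\hat u$. The vector $y=\exp(-v/2)\tilde p$ satisfies $P_0y=y$. Hence

$$(\mathrm{Id}-P_\ell)y=\sum_{j\le\ell}(E_j-F_j)y.$$

Also, $(\exp(v/2)P_\ell y)_J$ lies in the range of $\Pi$. Since $\|v\|_\infty\le1$, Lemma 3.1 gives

$$\|(\mathrm{Id}-\Pi)\tilde p_J\|_2\le\big\|\big(\exp(v/2)(\mathrm{Id}-P_\ell)y\big)_J\big\|_2\le2\exp(1)\sum_{I\succ J}\sqrt{\frac{k_I\,\omega(J)}{\beta\,\omega(I)}}\;\|\tilde p_I\|_2.$$

Similarly, $y'=\exp(v/2)\tilde q$ satisfies $P_0y'=0$. So $P_\ell y'=-\sum_{j\le\ell}(E_j-F_j)y'$, and $(\exp(-v/2)(\mathrm{Id}-P_\ell)y')_J$ lies in the kernel of $\Pi$. The same bound therefore holds for $\|\Pi\tilde q_J\|_2$, with $\tilde q$ on the right.

Replacing $\omega$ by $w$ in these bounds costs a factor $\exp(\varepsilon)$. Thus (3.11) yields

$$|p-q|_J\le|g|_J+12\sum_{I\succ J}\sqrt{k_I/\beta}\;(|p|_I+|q|_I).$$

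By (3.2),

$$\|p-q\|_w\le\|g\|_w+12\varepsilon(\|p\|_w+\|q\|_w)\le\|g\|_w+12\varepsilon(\|g\|_w+\|p-q\|_w).$$

Rearranging proves the lemma. $\square$

**Procedure 3: Updating.** Given a vector $t$ with $\|t\|_\infty\le\eta$ and a number $\mu^+$ with $|\ln(\mu^+/\mu)|\le\eta$, set

$$z^+=z(e+p),\qquad \pi^+=\pi(e+q+t),\qquad \bar u^+=(1-\eta)\bar u+\eta u.$$

The choices of $t$ and $\mu^+$ are specified after the next lemma.

**Lemma 3.4.** Suppose that $\Phi\le8N$ and $\|u-\hat u\|_\infty\le1/\alpha$. Let $g$ solve (AP), and let $p+q=g$ with $\|p-q\|_w\le(1+25\varepsilon)\rho$. Then $z^+$ and $\pi^+$ are positive, $\|u^+-u\|_\infty\le1$, and $\Phi^+\le8N$.

**Proof.** Write $\|\cdot\|$ for $\|\cdot\|_w$. By (3.1) and the choice of $\eta$, each of the vectors $t$, $\ln(\mu^+/\mu)e$ and $\eta(u-\hat u)$ has norm at most $\varepsilon\rho$.

Both $p$ and $q+t$ have norm at most $1.01\rho$, which gives positivity. Since $|y-\ln(1+y)|\le0.6y^2$ for $|y|\le0.1$, the errors made in linearizing $\ln(e+p)$ and $\ln(e+q+t)$ have total norm at most $\varepsilon\rho$. Therefore

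$$\|u^+-u\|\le(1+27\varepsilon)\rho\le1.$$

The change in $\hat u$ is $a=(1-\alpha)(u^+-u)+\eta(u-\hat u)$, so

$$\|a\|\le(1-\alpha+28\varepsilon)\rho=(1-72\varepsilon)\rho.$$

Let $\psi(\xi)=\ln\omega(\hat u+\xi a)-\ln\omega(\hat u)$ for $0\le\xi\le1$. As long as $\|\psi(\xi)\|_\infty\le\varepsilon$, the vector $\ln\omega(\hat u+\xi a)$ is within $2\varepsilon$ of $\ln w$. Lemma 3.2 and (3.1) then give

$$\|\psi'(\xi)\|\le\exp(4\varepsilon)(1+7\varepsilon)\|a\|\le(1-60\varepsilon)\rho.$$

Since $\rho<\varepsilon$, continuity shows that this holds on the whole interval.

Consequently $\varrho^+=\varrho-g+f$, where $f$ is the sum of $\psi(1)$, $\ln(\mu^+/\mu)e$, $-t$ and the linearization errors. In particular

$$\|f\|\le(1-48\varepsilon)\rho. \tag{3.12}$$

Let $\Delta=f-g$, so that $\|\Delta\|\le2\rho$ and $\lambda\|\Delta\|_\infty\le4\varepsilon$. The argument of $\sinh$ in $h_i$ is within $2\varepsilon$ of $\lambda\varrho_i$. Hence

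$$\cosh(\lambda\varrho_i)\le2(|h_i|+1),\qquad |\sinh(\lambda\varrho_i)-h_i|\le4\varepsilon(|h_i|+1). \tag{3.13}$$

Taylor's formula gives

$$\Phi^+\le\Phi+\lambda h^T\Delta+12\varepsilon\lambda\sum_i(|h_i|+1)|\Delta_i|.$$

Let $\|\cdot\|^*$ be the dual norm. We have $h^Tg=\rho\|h\|^*$, so (3.12) gives $h^T\Delta\le-48\varepsilon\rho\|h\|^*$. The last sum is at most $2\rho(\|h\|^*+\|e\|^*)$. Since $\lambda\rho=2\varepsilon$,

$$\Phi^+\le\Phi-48\varepsilon^2(\|h\|^*-\|e\|^*).$$

By (3.1) and (3.13), $\|h\|^*\ge\|h\|_1/C_*\ge(\Phi/2-N)/C_*$. By (2.3), every vector $y$ satisfies

$$\|y\|_1\le\frac1{0.9}\sum_iw_i|y_i|\le\frac{3N\|y\|}{C_*},$$

so $\|e\|^*\le3N/C_*$. It follows that

$$\Phi^+-8N\le(1-24\varepsilon^2/C_*)(\Phi-8N)\le0.\qquad\square$$

We can now complete the description of the algorithm. Start with $z=e$, $\mu=1$, and $\pi$ equal to an estimate of $\omega(0)$ as in Procedure 1. Set $\bar u=-(1-\alpha)u/\alpha$. Then $\hat u=0$ and $\Phi\le2N$.

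The run has three stages. The first two prepare a centered point for (CP), and the third solves it. We take $t=0$ except where stated.

- **Stage A.** Perform $\lceil\ln(1/\alpha)/\eta\rceil$ iterations with $\mu^+=\mu$, using $p=0$ and $q=g$ in place of (3.10). Call the final dual vector $\pi^0$.
- **Stage B.** Iterate with $\mu^+=\exp(\eta)\mu$ until $\mu\ge3N^2/\eta$.
- **Stage C.** Iterate with $\mu^+=\exp(-\eta)\mu$. In the first of these iterations use $t=(e_N-\pi^0)/\pi$.

The ascent followed by a change of objective is a standard device, used also in [12].

**Lemma 3.5.** Every iterate satisfies $z\in e+W$ and $\Phi\le8N$. Every iterate produced in Stage C satisfies $\pi\in e_N+W^\perp$.

**Proof.** The condition on $z$ follows from (3.10). We verify the hypotheses of Lemma 3.4 by induction.

In Stage A we have $z=e$ and $\mu=1$, so (2.3) gives $\|u\|_\infty\le\Lambda$. After $j$ iterations,

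$$\|\bar u\|_\infty\le\Lambda+(1-\eta)^j\Lambda/\alpha.$$

Thus $\|u-\hat u\|_\infty=\alpha\|u-\bar u\|_\infty\le1/\alpha$. Also $\|p-q\|_w\le\rho$, so Lemma 3.4 applies. At the end of the stage, $\|u-\bar u\|_\infty\le3\Lambda$.

In Stage B we have $\pi\in\pi^0+W^\perp$. At its end, (2.3) and $z_i\le N$ give $\pi_i\ge0.9\mu/N$. Since $\pi_i^0\le2.7N$, the vector $t$ used to start Stage C satisfies $\|t\|_\infty\le3N^2/\mu\le\eta$. That iteration moves $\pi$ into $e_N+W^\perp$, where it remains.

It now suffices to show that $\|u-\hat u\|_\infty\le1$ in Stages B and C, because Lemmas 3.3 and 3.4 then apply.

Consider two iterates whose dual vectors differ by an element of $W^\perp$. Orthogonality gives

$$\pi^Tz'+z^T\pi'=z^T\pi+z'^T\pi'\le2.7N(\mu+\mu').$$

Hence

$$\exp(u_i-u_i')=\frac{(\pi_iz_i')^2}{(z_i\pi_i)(z_i'\pi_i')}\le\frac{9N^2(\mu+\mu')^2}{\mu\mu'}.$$

By symmetry, $\|u-u'\|_\infty\le2\Lambda+|\ln(\mu/\mu')|$.

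Number the iterates from the start of Stage B. Apply this estimate on each side of the change of objective, and apply Lemma 3.4 to that one iteration. For $i\le j$ we get

$$\|u^j-u^i\|_\infty\le4\Lambda+1+\eta(j-i).$$

The vector

$$\bar u^j=(1-\eta)^j\bar u^0+\sum_{i<j}\eta(1-\eta)^{j-1-i}u^i$$

is a convex combination. Assign age $j-i$ to $u^i$ and age $j$ to $\bar u^0$. The mean age in this combination is $\sum_{i<j}(1-\eta)^i\le1/\eta$. Since $\|u^0-\bar u^0\|_\infty\le3\Lambda$,

$$\|u^j-\bar u^j\|_\infty\le7\Lambda+2\le1/\alpha.$$

Thus $\|u^j-\hat u^j\|_\infty\le1$. $\square$

We give two implementations of an iteration.

*Deterministic implementation.* For each block $I\in\mathcal P_{\ell-1}$, compute once two sets of vectors in $R^I$. The first consists of equations that cut $W_{\ell-1}\cap W_\ell$ out of $W_\ell$ on $I$. The second extends this intersection to $W_{\ell-1}$ on $I$. Together they contain at most $k_I$ vectors.

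For a given $u$, work upward from the diagonal matrix $P_T$.

1. Multiply the first set by $\exp(-u/2)$ and apply $P_\ell$. The results span the range of $F_\ell$ on $I$.
2. Multiply the second set by $\exp(u/2)$ and apply $\mathrm{Id}-P_\ell+F_\ell$. The results span the range of $E_\ell$ on $I$.
3. Store orthonormal bases of both ranges.

By (3.3), applying $P_\ell$ to a vector in $R^I$ costs $O(|I|\bar k)$ operations. Hence the exact weights and the Newton projection are obtained in $O(N\bar k^2)$ operations.

*Randomized implementation.* The number $\sigma_i^\ell$ is the sum of the squared norms of the $i$th rows of $E_\ell$ and $F_\ell$. We estimate these norms as in Spielman and Srivastava [17].

If $Z$ is an $N\times j$ matrix of independent random signs and $0<\delta<1$, then for a fixed row vector $y$ the number $\|yZ\|_2^2/j$ is within a factor $\exp(\delta)$ of $\|y\|_2^2$, except with probability $2\exp(-\Omega(j\delta^2))$ [1]. Take $\delta=\rho/T$. By induction in (3.4), the resulting estimate of $\omega^\ell$ is within a factor $\exp(\ell\rho/T)$, as Procedure 1 requires.

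With fresh signs in each iteration, $j=O(T^2\rho^{-2}\ln(NTH))$ suffices for $H$ iterations with probability at least $1-1/n$. Forming all the products $E_\ell Z$ and $F_\ell Z$ takes $(2T+1)j$ projections of single vectors. Each is one weighted least-squares solve for one of $2T+1$ fixed subspaces.

We have arrived at the main result.

**Theorem.** Assume (A), with depth $T$ and width product $K$. There is an absolute constant $c_0$ such that, with

$$\mathcal N=\sqrt K\,(c_0T\ln^2n)^{T+3},$$

the following statements hold.

(a) For real data and $0<\delta\le1$, the algorithm reaches a point satisfying (2.2), (2.4) and $\theta\le\delta$ in $O(\mathcal N\ln(n/\delta))$ iterations.

(b) For integer data, $O(\mathcal NL)$ iterations and one final projection produce an exact optimal pair for (LP) and (LD), or a certificate that one of them is infeasible.

(c) After one-time preprocessing, an iteration takes $O(n\bar k^2+Tn\ln n)$ operations deterministically. Alternatively, for fixed $T$, it takes polylogarithmically many weighted least-squares solves and nearly linear additional work, and the run succeeds with probability at least $1-1/n$.

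In particular, if deleting $k\ge1$ given rows and columns leaves independent blocks, each of rank or nullity at most $d\ge1$, then $O(\sqrt{kd}\,L\ln^{10}n)$ iterations suffice in (b).

**Proof.** By Lemma 3.5, relations (2.3) and (2.4) hold for the iterates produced in Stage C. So $\theta\le\delta$ once $3N\mu\le\delta$. The three stages together take $O(\eta^{-1}\ln(N/(\eta\delta)))$ iterations.

We have $M=O(T\Lambda^2)$ and $\eta^{-1}=O(M^T\sqrt K\Lambda^5)$. Every width is at most $N$, so $\ln(1/\eta)=O(T\ln(TN))$. This proves (a).

Part (b) follows from Lemma 2.2 with $\delta=(100N^3\chi^2)^{-1}$. Part (c) was shown above. The last statement is the case $T=2$, $K\le kd$. $\square$

## 4. Further Remarks

Several standard models are covered directly.

- With $k$ general rows and any number of rows having disjoint supports, $K\le k$. This includes transportation problems with $k$ destinations and arbitrarily many sources.
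- In a two-stage stochastic program with $k$ first-stage variables and $d$ recourse constraints per scenario, $K\le kd$ for any number of scenarios.
- In a $T$-stage program with $n_\ell\ge1$ variables at each node of stage $\ell$, set the variables to zero one stage at a time. This gives $K\le n_1\cdots n_T$, whatever the branching of the scenario tree.

Each projection can be computed in polylogarithmic parallel arithmetic time with polynomially many processors [6]. The remaining steps are sums and sorting. For fixed $T$, the iterations therefore take parallel arithmetic time $\tilde O(\sqrt KL)$ in total. We make no claim about bit complexity, or that the total sequential work is the best known.

The gain requires a decomposition with small $K$ and small depth. For a matrix with no such decomposition, the theorem gives only the bound of [12] up to logarithmic factors. When $K$ is close to $n$, the bound $O(\sqrt nL)$ of [22] is better by those factors. The decomposition must be supplied, and we have not tried to make the constants practical.

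Because the widths multiply, the theorem gives no improvement for general matrices of small treewidth. We do not know whether the product can be replaced by a sum, even for $T=2$.
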